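# Near-Minimum Energy for Metric MRFs: On Which Graphs Can It Be Found?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study MAP inference in pair-wise Markov random fields (MRFs) whose edge terms are non-negative multiples of a metric on the labels, with error measured relative to the minimum energy. For every fixed number of labels we give a polynomial-time approximation scheme on every class of graphs that excludes a minor. Edge weights and node terms are arbitrary, and the energy may contain an arbitrary function of the label counts. For seeded Potts models the number of labels may be unbounded. Approximation schemes for minimum bisection and multiway cut on minor-free graphs are special cases. Among minor-closed classes, excluding a minor is also necessary unless NP ⊆ BPP. The algorithm replaces the MRF by polynomially many MRFs of treewidth $O(\varepsilon^{-1}\log n)$ and solves each exactly. It rests on a new separator theorem: a minor-free graph has a balanced cut whose traffic can be diverted through $m$ vertices at relative cost $O(1/m)$.

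## 1 Introduction

Many labeling tasks, among them segmentation, stereo and denoising, are posed as maximum a posteriori (MAP) inference in a Markov random field. The negative log-probability, or *energy*, has a data term at each node and a smoothness term on each edge. The smoothness term usually charges for the distance between two labels. Exact minimization is NP-hard already with three labels, so one asks what structure in the graph allows a good approximation.

Jung, Kohli and Shah [16] proposed that geometry can play the role usually played by convexity. On graphs of polynomial growth, they showed that re-optimizing random balls of bounded radius approximates the maximum log-likelihood, shifted so that all its terms are non-negative, within $1-\varepsilon$. The error this allows is proportional to the total weight of the edges. A good labeling typically cuts a small part of that weight, so the error can far exceed the minimum energy.

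This limitation is inherent in local updates. On any connected $n$-node graph, let label 0 cost $1/n$ per node, let label 1 cost nothing, and let each disagreeing edge cost 1. The all-0 labeling has energy 1 and the optimum is 0, yet no update of a proper subset of the nodes helps. We ask which geometry allows a small error *relative to the minimum energy*.

**Related Work.** The maximization form of the problem has approximation schemes on planar and minor-free graphs [15, 25]. For the minimization form some condition on the edge terms is needed, since general three-label energies are exp-APX-complete on planar graphs [20].

For metric edge terms, the standard guarantees ignore the graph. Expansion moves [4] and linear programming [18] give a factor 2 for the Potts model. For a general metric on $k$ labels the factor is $O(\log k)$ [12, 18]. When the node terms only fix the labels of some nodes, planar graphs admit a constant factor [5]. The special case of planar multiway cut has an approximation scheme, which relies on planar duality [3].

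Constraints on label counts [21] make the problem harder, as even two labels then encode minimum bisection. Bisection has an $O(\log n)$-approximation [24]. On planar graphs it also has a bicriteria scheme, which may violate the balance constraint [14].

Closest to our method are random embeddings with expected distortion $1+\varepsilon$ into graphs of small treewidth. For polynomial aspect ratio, Cohen-Addad, Le, Pilipczuk and Pilipczuk [9] obtained polylogarithmic treewidth for minor-free graphs. Chang et al. [8] reduced it to $O(\varepsilon^{-1}\log^3 n)$ for planar graphs, against a lower bound of $\Omega(\log n)$ [6]. Räcke's duality between distances and capacities [1, 24] turns such embeddings into algorithms for cut problems. With these treewidth bounds, the resulting running time is quasi-polynomial.

**Our Contribution.** We show that excluding a minor suffices for a $(1+\varepsilon)$-approximation of the energy in polynomial time. This holds for every metric on a fixed number of labels, even under exact constraints on label counts. It also holds for seeded Potts models with any number of labels. We know of no published polynomial-time scheme on minor-free graphs for these problems, or for the special cases of bisection and multiway cut. Polynomial growth, in contrast, does not suffice.

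The main new ingredient is the hub separator of Lemma 3. Applied recursively, it gives treewidth $O(\varepsilon^{-1}\log n)$, which is optimal in $n$ and small enough for exact inference in polynomial time.

Several tools are borrowed. Hubs play the role of Arora's portals [2], and our outer loop is Räcke's reweighting [1, 24]. The proof of Lemma 3 uses density nets [7], a variant of the connected zero-extension procedure of Englert et al. [11], and random partitions whose scale is the distance to a fixed set [5, 19].

**Organization.** Section 2 states the results and Section 3 describes the algorithm. Section 4 proves Theorem 1, with three lemmas proved in the appendices. Section 5 treats seeded Potts models and proves Theorems 2 and 3.

## 2 Main Results

**Definitions & Problem Statement.** Let $G=(V,E)$ have $n\ge2$ vertices, and let $\Sigma$ be a finite set of labels. All finite input numbers are rational.

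**Definition 1 (Metric MRF).** *A metric MRF has $\Pr[\mathbf X=\mathbf x]\propto e^{-\mathcal E(\mathbf x)}$ for $\mathbf x\in\Sigma^V$, where*
$$\mathcal E(\mathbf x)=f(\#\mathbf x)+\sum_{v\in V}\theta_v(x_v)+S(\mathbf x),\qquad S(\mathbf x)=\sum_{uv\in E}w_{uv}D(x_u,x_v).$$
*Here $D$ is a metric on $\Sigma$, $w_{uv}\ge0$, and $\#\mathbf x$ lists how many vertices take each label. The functions $\theta_v$ and $f$ take values in $\mathbb Q\cup\{\infty\}$, and $f$ is either absent or given as a table.*

The *Potts model* has $D(s,s')=1$ for all $s\ne s'$. A label $s$ is *allowed* at $v$ if $\theta_v(s)<\infty$. We let $q\ge2$ bound the number of labels allowed at any one vertex, and write $\mathbf x^*$ for a MAP assignment, that is, a minimizer of $\mathcal E$.

**Graphs with an Excluded Minor.** A graph is *$K_h$-minor-free* if the complete graph $K_h$ cannot be obtained from it by deletions and contractions. Planar graphs and meshes on a fixed surface are examples. Throughout, $h$ is fixed, and $C$ and $O(\cdot)$ denote constants that may depend on $h$. We use three published facts about $K_h$-minor-free graphs.

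* **(F1)** There is an integer $\kappa=\kappa(h)\ge1$ such that every such simple graph has at most $\kappa$ times as many edges as vertices [22].
* **(F2)** There is $\beta=\beta(h)\ge1$ with the following property. Given edge lengths $\ell_e>0$ and $\Delta>0$, one can sample in polynomial time a partition of the vertices in which vertices of a common part are at distance at most $\Delta$, and each edge $e$ is cut with probability at most $\beta\ell_e/\Delta$ [17, 23]. We take the parts to be connected, since splitting them into components cuts no further edge.
* **(F3)** Such a graph of treewidth $t$ has an $\Omega(t)\times\Omega(t)$ grid minor [10], and a tree decomposition of width $O(t)$ can be found in polynomial time [13].

**Statement of Main Results.** Our algorithms are randomized, but their guarantees hold on every run.

**Theorem 1.** *Given a metric MRF on a $K_h$-minor-free graph and $\varepsilon\in(0,1)$, the algorithm* HUB-ALGO *outputs $\widehat{\mathbf x}$ such that*
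$$\mathcal E(\widehat{\mathbf x})\le\mathcal E(\mathbf y)+\varepsilon S(\mathbf y)\qquad\text{for every }\mathbf y\in\Sigma^V .$$
*Its expected running time is $n^{O(\varepsilon^{-1}\log q)}$ times a polynomial in the input size.*

When $f$ and the $\theta_v$ are non-negative, this gives $\mathcal E(\widehat{\mathbf x})\le(1+\varepsilon)\mathcal E(\mathbf x^*)$. For comparison, expansion moves give the displayed inequality with $\varepsilon=1$, for Potts models without $f$.

Take two labels, no node terms, and $f=0$ at equal counts and $f=\infty$ elsewhere. Theorem 1 is then a polynomial-time approximation scheme (PTAS) for weighted minimum bisection, with exact balance.

A *seeded Potts model* fixes the labels of some vertices, the seeds, and otherwise has energy $S(\mathbf x)$. Multiway cut is the case of one seed per label.

**Theorem 2.** *For seeded Potts models on $K_h$-minor-free graphs, with any number of labels, a $(1+\varepsilon)$-approximation can be found in expected time $n^{O(\varepsilon^{-2})}$ times a polynomial in the input size.*

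Zero weights simulate deletion and large weights simulate contraction. It is therefore natural to classify minor-closed classes.

**Theorem 3.** *Assume NP ⊄ BPP, and fix $|\Sigma|\ge3$. Metric MRFs with non-negative terms have a randomized PTAS on a minor-closed class if and only if the class omits some graph. They have none on the $N\times N\times2$ grids, although these have polynomial growth of degree 2.*

## 3 Algorithm Description

The algorithm builds auxiliary MRFs, called hosts, in which each edge of $G$ becomes a path through auxiliary variables.

**Definition 2 (Host).** *A host consists of a set of nodes $\widehat V\supseteq V$, a position map $\pi:\widehat V\to V$ that is the identity on $V$, and a multiset of weighted pairs of nodes, called links. The links are partitioned into paths, one for each edge $uv\in E$. That path joins $u$ to $v$, and each of its links has weight $w_{uv}$.*

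A host labeling $\mathbf z$ gives each node $a$ a label allowed at $\pi(a)$. Writing $\omega_{ab}$ for the weight of a link, its energy is
$$\widehat{\mathcal E}(\mathbf z)=f(\#(\mathbf z|_V))+\sum_{v\in V}\theta_v(z_v)+\sum_{\text{links }ab}\omega_{ab}D(z_a,z_b).$$

Hosts are built from edge lengths $\ell_e>0$ chosen by the algorithm. Let $d$ be the shortest-path metric of $G$ under these lengths. For each link $ab$, fix a shortest path in $G$ from $\pi(a)$ to $\pi(b)$. For a multiset $\mathcal L$ of links, let $\mathrm{load}_{\mathcal L}(e)$ be the total weight of the links whose path uses $e$, and put
$$\mathrm{cost}(\mathcal L)=\sum_{ab\in\mathcal L}\omega_{ab}\,d(\pi(a),\pi(b))=\sum_{e\in E}\ell_e\,\mathrm{load}_{\mathcal L}(e).\tag{1}$$
We write $d(e,Z)$ for the distance from the nearer end of $e$ to $Z$, and $\partial U$ for the set of edges with exactly one end in $U$.

**Definition 3 (Hub separator).** *Let $\nu$ be a probability measure on $V$, and let $w'_e\ge0$ be edge weights. An $m$-hub separator is a partition $V=A\cup B\cup Z$ with $1\le|Z|\le m$, with $\nu(A),\nu(B)\le2/3$, and with*
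$$\sum_{e\text{ between }A\text{ and }B}w'_e\,d(e,Z)\le\frac{C_0}{m}\sum_{e\in E}w'_e\ell_e .$$

Lemma 3 supplies constants $C_0=C_0(h)$ and $m_0=m_0(h)$ such that these separators can be found whenever $m\ge m_0$. We delete all edges of weight zero. If none remains, the problem is solved directly by dynamic programming. Otherwise set
$$\delta=\frac{\varepsilon}{10},\qquad L=2\lceil\log_{3/2}n\rceil,\qquad m=\max\Big\{m_0,\Big\lceil\frac{4C_0L}{\delta}\Big\rceil\Big\},$$
$$R=\frac{4|E|}{\delta},\qquad M=\Big\lceil\frac{R\ln(2|E|)}{\delta^2}\Big\rceil .$$

For connected $G$, one host is built by the call SPLIT$(V,\emptyset,E,0)$ of Figure 1, with each edge $e$ taken as a link of weight $w_e$. Every recursive call computes its separator in the whole of $G$; only the measure and the weights change. For disconnected $G$ we treat each component separately and take the union of the hosts.

> **SPLIT$(X,Y,\mathcal L,i)$**
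>
> (0) Input: nodes $X$, boundary nodes $Y\subseteq X$, links $\mathcal L$ with both ends in $X$, depth $i$.
>
> (1) If $i=L$, create a leaf bag $X$, add $\mathcal L$ to the host, and return.
>
> (2) Let $W=X$ if $i$ is even and $W=Y$ if $i$ is odd. Let $\nu$ be the law of the position of a uniform node of $W$. Find an $m$-hub separator $(A,B,Z)$ for $\nu$ and $w'=\mathrm{load}_{\mathcal L}$.
>
> (3) Put the nodes of $X$ positioned in $A$ into $X_1$, and those positioned in $B$ into $X_2$. Add the other nodes of $X$ one at a time to a side that currently has fewest nodes of $W$.
>
> (4) Create a new node $z^*$ at each $z\in Z$, and call this set $Z^*$. Replace each link $ab$ between $X_1$ and $X_2$ by links $az^*$ and $z^*b$ of the same weight, where $z$ minimizes $d(\pi(a),z)+d(z,\pi(b))$.
>
> (5) Create the bag $Y\cup Z^*$. Its two subtrees are built by SPLIT$(X_j\cup Z^*,(Y\cap X_j)\cup Z^*,\mathcal L_j,i+1)$ for $j=1,2$, where $\mathcal L_j$ holds the links with an end in $X_j$.

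Figure 1: Construction of a host and its tree decomposition.

A single host may overload some edges. The outer loop lengthens those edges so that later hosts avoid them.

> **HUB-ALGO$(\varepsilon)$**
>
> (1) Let $\alpha$ be the uniform distribution on $E$.
>
> (2) For $i=1,\dots,M$:
>
> * (a) Build a host using the lengths $\ell_e=(\alpha_e+\delta/|E|)/w_e$.
> * (b) Minimize its energy exactly by dynamic programming. Let $\mathbf x^i$ be the restriction of the minimizer to $V$.
> * (c) Let $g^i_e=\mathrm{load}(e)/w_e$ for the links of this host. Multiply each $\alpha_e$ by $1+\delta g_e^i/R$, and normalize.
>
> (3) Output the $\mathbf x^i$ of least energy.

Figure 2: The approximation scheme.

## 4 Proof of Theorem 1

The theorem follows from the next lemma.

**Lemma 1.** *The $M$ hosts are built in expected time polynomial in $1/\varepsilon$ and the input size. Each has a tree decomposition with bags of size at most $11m$. For every $e\in E$,*
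$$\frac1M\sum_{i=1}^Mg^i_e\le1+\varepsilon .$$

The triangle inequality along the path of each edge gives $\mathcal E(\mathbf z|_V)\le\widehat{\mathcal E}(\mathbf z)$ for every host labeling $\mathbf z$. Conversely, let $\mathbf y$ have finite energy. Then $\mathbf y\circ\pi$ is a host labeling. Applying the triangle inequality along the path in $G$ of each link, we obtain
$$\mathcal E(\mathbf x^i)\le\widehat{\mathcal E}(\mathbf y\circ\pi)\le\mathcal E(\mathbf y)+\sum_{uv\in E}(g^i_{uv}-1)\,w_{uv}D(y_u,y_v).$$
Averaging over $i$ and using Lemma 1 proves the error bound.

For the running time, the junction tree algorithm has at most $q^{11m}=n^{O(\varepsilon^{-1}\log q)}$ labelings per bag. If $f$ is present, we also index its tables by the label counts of the vertices of $V$ in the current subtree. The number of such count vectors is polynomial in $n$ and the size of the table of $f$. This proves Theorem 1. ∎

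**Proof of Lemma 1.** We use the following guarantee for one host. Appendix A derives it from Lemma 3 below.

**Lemma 2.** *For any positive lengths and non-negative weights,* SPLIT *builds in expected polynomial time a host and a tree decomposition with bags of size at most $11m$. The links of the host have cost at most $(1+\delta)\sum_ew_e\ell_e$.*

In each round $\sum_ew_e\ell_e=1+\delta$. By (1) and Lemma 2,
$$\sum_e\big(\alpha_e+\delta/|E|\big)g^i_e\le(1+\delta)^2 .$$
Hence $0\le g_e^i\le R$ and $\sum_e\alpha_eg_e^i\le(1+\delta)^2$.

Consider the unnormalized weights, starting from 1 on each edge. Their sum grows in each round by a factor at most $1+\delta(1+\delta)^2/R$. Since $(1+\delta)^s\le1+\delta s$ for $s\in[0,1]$,
$$(1+\delta)^{\sum_ig_e^i/R}\le\prod_{i=1}^M\Big(1+\frac{\delta g_e^i}{R}\Big)\le|E|\exp\Big(\frac{\delta(1+\delta)^2M}{R}\Big).$$
Taking logarithms and using $\ln(1+\delta)\ge\delta/(1+\delta)$ gives
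$$\frac1M\sum_ig_e^i\le(1+\delta)\big(\delta+(1+\delta)^2\big)\le1+\varepsilon .$$
Each load is a sum of polynomially many input weights. So all lengths have polynomially many bits throughout the $M$ rounds. ∎

**Hub separators.** We now prove the main structural statement.

**Lemma 3.** *There are $C_0$ and $m_0$, depending only on $h$, such that every connected $K_h$-minor-free graph has an $m$-hub separator for all $\ell$, $w'$, $\nu$ and all $m\ge m_0$. It can be found in expected polynomial time.*

The plan is to divide the graph into blocks, each of which can be cut out at relative cost $O(1/N)$ using $O(1)$ hubs. There may be many more than $N$ blocks, but $O(N)$ of them will cover all adjacencies. A separator of $O(\sqrt N)$ blocks then exists, and we take $N$ of order $m^2$.

In this proof we write $w$ for $w'$. If all weights vanish, replace them by positive ones. By scaling, assume $\min_e\ell_e=1$ and $\sum_ew_e\ell_e=1$. Let $N$ be a positive integer. The next two lemmas are proved in Appendices B and C.

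**Lemma 4.** *In expected polynomial time one can partition $V$ into at most $3N$ connected cells, partition each cell into connected atoms, and give each atom $K$ a set $K^+\supseteq K$, a hub $z(K)\in V$ and a price $c(K)\in[0,1/N]$, so that:*

1. $\sum_Kc(K)\le C$;
2. $\nu(K^+\setminus\{z(K)\})+\sum_{e\in\partial K^+}w_e\,d(e,z(K))\le2c(K)$ *for every atom $K$;*
3. *within each cell, all atoms of price less than $1/N$ have the same hub.*

**Lemma 5.** *In polynomial time the atoms can be merged into connected blocks, each with total price at most $2/N$ and at most $2\kappa$ distinct hubs, so that the graph $Q$ obtained by contracting the blocks has a vertex cover of size at most $CN$.*

**Proof of Lemma 3.** The graph $Q$ is a minor of $G$. Taking minors does not increase the vertex cover number, and the $s\times s$ grid has a matching of size $\lfloor s^2/2\rfloor$. So every grid minor of $Q$ has side $O(\sqrt N)$. By (F3) we can find a tree decomposition of $Q$ of width $O(\sqrt N)$.

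Every tree decomposition has a bag whose removal leaves only components of measure at most $1/2$. Take such a bag. Let $\mathcal K$ be the set of atoms in its blocks, and put
$$U=\bigcup_{K\in\mathcal K}K^+,\qquad Z=\{z(K):K\in\mathcal K\}.$$
The bag is non-empty because $G$ is connected. By Lemma 5, $1\le|Z|\le C_1\sqrt N$ for some $C_1=C_1(h)$. Each edge of $\partial U$ lies in $\partial K^+$ for some $K\in\mathcal K$, so Lemmas 4 and 5 give
$$\nu(U\setminus Z)+\sum_{e\in\partial U}w_e\,d(e,Z)\le2\sum_{K\in\mathcal K}c(K)\le\frac{C}{\sqrt N}.\tag{2}$$
Choose $N=\lfloor(m/C_1)^2\rfloor$, and choose $m_0$ so large that $N\ge1$ and the right side of (2) is at most $1/2$.

Partition $V\setminus Z$ into the piece $U\setminus Z$ and the pieces $P\setminus Z$, where $P$ ranges over the components of $G-U$. Each piece has measure at most $1/2$. If some piece has measure at least $1/3$, let $A$ be that piece. Otherwise add pieces to $A$ until its measure reaches $1/3$ or none is left. Let $B$ be the union of the other pieces.

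Then $\nu(A),\nu(B)\le2/3$, and every edge between $A$ and $B$ lies in $\partial U$. Thus (2) gives the required bound $C_0/m$. ∎

**Remark.** Fix the lengths, and give each link $ab$ the length $d(\pi(a),\pi(b))$. No host then shortens a distance. Lemma 2 holds for all weights, so the minimax theorem gives a distribution on hosts that stretches each edge, and hence each pair of vertices, by at most $1+\varepsilon$ in expectation. Thus minor-free metrics embed randomly into treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$, for any aspect ratio. For fixed $\varepsilon$ this closes the gap between [8, 9] and the lower bound of [6].

## 5 Seeded Potts Models

**Proof of Theorem 2.** We reduce to instances with few allowed labels per vertex. In this proof $\delta=\varepsilon/5$. We may assume $|\Sigma|\le n$, since labels without seeds are unnecessary.

The case $S(\mathbf x^*)=0$ is decided by a connectivity test. Otherwise, by trying all edges, we may assume that we know the largest weight $w^*$ cut by $\mathbf x^*$. Then $w^*\le S(\mathbf x^*)\le|E|w^*$. Cap all weights at $3|E|w^*$. This does not change $S(\mathbf x^*)$, and a labeling of capped energy at most $2S(\mathbf x^*)$ cuts no capped edge.

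Let $\mathcal P$ be the polytope of fractional labelings $\eta$. Each $\eta_v$ is a distribution on $\Sigma$, concentrated on the prescribed label if $v$ is a seed. We view labelings as points of $\mathcal P$. For a system of lists $\Lambda(v)\subseteq\Sigma$, define
$$\mathrm{TV}(\eta)=\sum_{uv\in E}w_{uv}\|\eta_u-\eta_v\|_1,\qquad \mathrm{loss}_\Lambda(\eta)=\sum_{(u,v)}w_{uv}\sum_{s\in\Lambda(u)\setminus\Lambda(v)}\eta_v(s),$$
where $(u,v)$ ranges over both orientations of every edge.

Add a new Potts label $\bot$. Let $\mathbf y^\Lambda$ arise from $\mathbf y$ by writing $\bot$ wherever $y_v\notin\Lambda(v)$. An uncut edge becomes cut only if its common label lies in exactly one of its two lists. Hence
$$S(\mathbf y^\Lambda)\le S(\mathbf y)+\mathrm{loss}_\Lambda(\mathbf y).\tag{3}$$

Given $\eta\in\mathcal P$, draw $t$ with density $\delta/t$ on $[e^{-1/\delta},1]$, and set $\Lambda(v)=\{s:\eta_v(s)\ge t\}$. Each list has size at most $e^{1/\delta}$, and the list of a seed contains its label. We have $s\in\Lambda(u)\setminus\Lambda(v)$ exactly when $\eta_v(s)<t\le\eta_u(s)$. Therefore
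$$\mathbb E\big[\eta_v(s)\mathbf 1\{s\in\Lambda(u)\setminus\Lambda(v)\}\big]\le\delta\,\big(\eta_u(s)-\eta_v(s)\big)_+ .$$
Summing gives $\mathbb E\,\mathrm{loss}_\Lambda(\eta)\le\delta\,\mathrm{TV}(\eta)$. At most $n|\Sigma|+1$ list systems arise, so we can find one for which the concave function $F_\Lambda=\mathrm{loss}_\Lambda-\delta\,\mathrm{TV}$ satisfies $F_\Lambda(\eta)\le0$.

Run online projected gradient ascent on $\mathcal P$, answering the $i$-th iterate $\eta^i$ with such a system $\Lambda_i$. For any sequence of $\Gamma$-Lipschitz concave functions on a convex set of diameter $\Delta$, this method has average regret $O(\Delta\Gamma/\sqrt I)$ after $I$ rounds [26]. Here $\Delta\le\sqrt{2n}$ and $\Gamma\le n^{O(1)}w^*$. So for some $I$ polynomial in $n$ and $1/\delta$,
$$\frac1I\sum_iF_{\Lambda_i}(\mathbf x^*)\le\frac1I\sum_iF_{\Lambda_i}(\eta^i)+\delta w^*\le\delta S(\mathbf x^*).$$
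Since $\mathrm{TV}(\mathbf x^*)=2S(\mathbf x^*)$, some $i$ has $\mathrm{loss}_{\Lambda_i}(\mathbf x^*)\le3\delta S(\mathbf x^*)$.

For each $i$, apply Theorem 1 with accuracy $\delta$, allowing only the labels $\Lambda_i(v)\cup\{\bot\}$ at each non-seed $v$. Then $\log q=O(1/\varepsilon)$. By (3), the best output has energy at most
$$(1+\delta)(1+3\delta)S(\mathbf x^*)\le(1+\varepsilon)S(\mathbf x^*).$$
Replacing $\bot$ by one fixed label of $\Sigma$ does not increase the energy. ∎

**Proof of Theorem 3.** A minor-closed class that omits an $h$-vertex graph is $K_h$-minor-free, so Theorem 1 applies. For both negative statements it suffices to treat the grids $[N]\times[N]\times\{1,2\}$.

Unweighted multiway cut with three terminals is APX-hard [27]. Take an instance on the vertex set $[N]$, and represent vertex $i$ by
$$V_i=\{(i,j,1):j\in[N]\}\cup\{(j,i,2):j\in[N]\}.$$
These sets are connected and partition the grid. Give weight $N^2$ to the edges inside each $V_i$. For each instance edge $ij$ with $i<j$, give weight 1 to the edge joining $(i,j,1)\in V_i$ to $(i,j,2)\in V_j$. All other weights are zero. Allow three labels, and seed one vertex in each terminal's set.

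Labelings that are constant on every $V_i$ correspond to multiway cuts of the same cost. Every other labeling costs at least $N^2$, which exceeds the cost of any multiway cut. A PTAS on these grids would therefore give one for multiway cut. ∎

## 6 Conclusion

For MAP inference with metric smoothness terms and arbitrary weights, an excluded minor is enough geometry to approach the minimum energy within any fixed relative error, and polynomial growth is not. The hosts that achieve this depend only on the weighted graph and on $\varepsilon$, so one family serves every label metric, data term and constraint on label counts. The exponents are large, and we make no claim of practical speed. For an unbounded number of labels with general data terms, Theorem 1 gives only quasi-polynomial time. We do not know whether polynomial time is possible in that case on all minor-free classes.

## A Proof of Lemma 2

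*Validity.* We may assume that $G$ is connected. Step (4) only subdivides links, so the output is a host. Each of its links lies within a leaf bag.

A call passes each node of $X$ to exactly one child, and the node is a boundary node there exactly when it lies in $Y$. So a vertex of $V$ occurs in a single leaf bag. A new node $z^*$ occurs in the bag of the call that creates it, and along two downward paths from that bag. Hence the bags form a tree decomposition.

*Bag sizes.* From a call to its child, each of $|X|$ and $|Y|$ grows by at most $m$. In step (3), each side receives at most
$$\max\{\tfrac23|W|,\lceil|W|/2\rceil\}\le\tfrac23|W|+1$$
nodes of $W$. The sets $X$ and $Y$ take turns as $W$. So over two consecutive levels either size changes from $s$ to at most $\frac23s+3m$.

Since $Y$ starts empty, $|Y|\le9m$ at even depths and $|Y|\le10m$ at odd depths. At depth $L$ we have $|X|\le9m+(2/3)^{L/2}n\le9m+1$. All bags therefore have size at most $11m$.

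*Cost.* Consider a link between $X_1$ and $X_2$, and its fixed shortest path. If the path meets $Z$, subdividing the link costs nothing. Otherwise the path runs from $A$ to $B$ and contains an edge $e$ between them. A detour from the nearer end of $e$ to $Z$ and back lengthens the link by at most $2d(e,Z)$. So step (4) increases the cost by at most
$$2\sum_{e\text{ between }A\text{ and }B}\mathrm{load}_{\mathcal L}(e)\,d(e,Z)\le\frac{2C_0}{m}\,\mathrm{cost}(\mathcal L),$$
by Definition 3 and (1). Each resulting link goes to exactly one child. The initial cost is at most $\sum_ew_e\ell_e$, and the $L$ levels multiply it by at most
$$(1+2C_0/m)^L\le e^{\delta/2}\le1+\delta .$$

*Time.* There are fewer than $2^{L+1}=n^{O(1)}$ calls and at most $2^L|E|$ links. By Lemma 3, each call takes expected polynomial time. ∎

## B Proof of Lemma 4

**A net.** Put $\mu(v)=\nu(v)+\sum_{e\ni v}w_e\ell_e$, so that $\mu(V)=3$. Let $r(v)$ be the least radius at which the closed ball around $v$ has $\mu$-measure at least $1/N$. Scan the vertices in non-decreasing order of $r$. Add $v$ to a set $T$ if its ball of radius $r(v)$ is disjoint from the balls of the vertices already added.

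Then $1\le|T|\le3N$, and $t(v):=d(v,T)\le2r(v)$ for every $v$. Consequently
$$\mu\big(\{u:d(u,v)<t(v)/2\}\big)<1/N.\tag{4}$$

**Cells.** The cells are the fibers of the following map.

**Claim 1.** *There is a random map $\varphi:V\to T$, equal to the identity on $T$ and with connected fibers, such that for every vertex $u$ and every edge $e=uv$,*
$$\mathbb E\,d(u,\varphi(u))\le C\,t(u),\qquad \mathbb E\big[d(u,\varphi(u))\,\mathbf 1\{\varphi(u)\ne\varphi(v)\}\big]\le C\ell_e .$$

*Proof.* Initially only the vertices of $T$ are assigned. In stage $j=0,1,\dots$, apply (F2) with $\Delta=2^j$ to the subgraph induced by the unassigned vertices. If a part is joined by an edge of length at most $2^j$ to a vertex assigned before this stage, add the whole part to the fiber of one such vertex. The fibers stay connected.

Both bounds are trivial for $u\in T$. Let $u\notin T$, and let $J$ be the stage at which $u$ is assigned. By induction on the stage,
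$$t(u)\le d(u,\varphi(u))\le4\cdot2^{J}.\tag{5}$$

Let $j_1$ be the least integer with $2^{j_1}\ge4\beta t(u)$, and suppose $u$ is unassigned at the start of a stage $j\ge j_1$. Follow a shortest path from $u$ to $T$ until its first assigned vertex. The last edge of this segment has length at most $t(u)\le2^j$. So $u$ is assigned in this stage unless an earlier edge of the segment is cut, which has conditional probability at most $\beta t(u)/2^j\le1/4$. Thus
$$\Pr[J\ge j_1+i]\le4^{-i}\qquad(i\ge0).\tag{6}$$
It follows that $\mathbb E\,2^J\le2^{j_1+1}\le16\beta t(u)$. With (5), this proves the first bound.

For the second bound, outcomes with $2^J\le2\ell_e$ contribute at most $8\ell_e$. Suppose instead that $2^{J-1}>\ell_e$ and $\varphi(u)\ne\varphi(v)$. Then $v$ was still unassigned at the start of stage $J-1$, since otherwise the edge $e$ would have caused $u$ to be assigned in that stage.

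Let $i\in\{J-1,J\}$ be the first stage in which $u$ or $v$ is assigned. The partition of stage $i$ cuts $e$, or else both ends would join the same fiber. By (5), $t(u)\le d(u,\varphi(u))\le8\cdot2^i$. Conditioning on the history before stage $i$, we see that these outcomes contribute at most
$$\sum_{i:\,2^i\ge t(u)/8}8\cdot2^i\cdot\Pr[J\ge i]\cdot\frac{\beta\ell_e}{2^i}.$$
Only $O(1+\log\beta)$ of these indices lie below $j_1$, and (6) bounds the rest. The sum is therefore at most $C\ell_e$. ∎

**Atoms.** Independently of $\varphi$, build a second partition $\mathcal W$. The vertices of $T$ are singletons. Draw $\xi$ uniformly from $[1,2)$, and divide the other vertices into the layers
$$\{v:\xi2^j\le t(v)<\xi2^{j+1}\},\qquad j\in\mathbb Z.$$
Apply (F2) to the subgraph induced by layer $j$, with $\Delta=2^{j-2}$. For $v$ in this layer, $t(v)/16\le\Delta\le t(v)/4$. In particular, the part containing $v$ lies within distance $t(v)/4$ of $v$.

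For $u\notin T$ and $e=uv$, we claim that
$$\Pr[\mathcal W\text{ cuts }e]\le C\ell_e/t(u).\tag{7}$$
This is trivial if $\ell_e\ge t(u)/2$. Otherwise $t(v)>t(u)/2$ and $|t(u)-t(v)|\le\ell_e$, so the ends lie in different layers with probability at most $4\ell_e/t(u)$. Within a common layer, $e$ is cut with probability at most $16\beta\ell_e/t(u)$. This proves (7).

The atoms are the connected components of the intersections of cells with parts of $\mathcal W$. Put $b(K)=0$ if $K$ is a singleton from $T$, and otherwise put
$$b(K)=\nu(K)+\sum_{uv\in\partial K,\ u\in K}w_{uv}\,d(u,\varphi(u)).$$
An edge between two atoms is cut by the cells or by $\mathcal W$. By Claim 1, (7) and independence,
$$\mathbb E\sum_Kb(K)\le1+C\sum_ew_e\ell_e\le C.$$
Repeat the construction until the sum is at most twice this bound. By Markov's inequality, at most two attempts are needed in expectation. By (6), each attempt takes expected time polynomial in the input size.

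**Prices and hubs.** Set $c(K)=\min\{b(K),1/N\}$. This gives property 1.

If $b(K)<1/N$, let $K^+=K$ and let $z(K)$ be the common value of $\varphi$ on $K$. Property 2 holds for this atom by the definition of $b$; for a singleton from $T$ both sides are zero. This choice also gives property 3.

If $b(K)\ge1/N$, pick $v\in K$, so that $v\notin T$, and set $z(K)=v$. Let $K^+$ be the closed ball around $v$ whose radius is uniform in $[t(v)/4,t(v)/2)$. It contains $K$. An edge $e$ lies in $\partial K^+$ with probability at most $4\ell_e/t(v)$. When it does, it has an end in the open ball of (4), and $d(e,v)\le t(v)/2$. Hence
$$\mathbb E\Big[\nu(K^+)+\sum_{e\in\partial K^+}w_e\,d(e,v)\Big]\le2\,\mu\big(\{u:d(u,v)<t(v)/2\}\big)<\frac2N=2c(K).$$
There are at most $n$ distinct such balls, and the best of them satisfies property 2. ∎

## C Proof of Lemma 5

**Centers and twigs.** In each cell, choose a rooted spanning tree of the adjacency graph of its atoms, and process it from the leaves upwards. The *residual set* of an atom consists of that atom and the residual sets of those of its children that are not centers. Declare an atom a *center* if it is the root, or if its residual set has total price at least $1/N$.

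The residual sets of distinct centers are disjoint. By property 1 and the bound on the number of cells, there are at most $CN$ centers.

Delete the centers from the trees, and call the remaining subtrees *twigs*. A twig is the residual set of its top atom, so its price is less than $1/N$. It is adjacent to a center in its own cell, namely the parent of its top atom. Call this center its *parent*. By property 3, all atoms in twigs with the same parent have the same hub.

**Groups.** Form the graph whose vertices are the twigs, with two twigs adjacent when an edge of $G$ joins them. Call a connected set of twigs *large* if its price is at least $1/N$, or if its twigs have at least $2\kappa$ distinct parents.

While some component of the remaining twigs is large, grow a connected set inside it, one twig at a time, until the set first becomes large. Remove this set and call it a *group*. Each group has price less than $2/N$ and at most $2\kappa$ parents. The components left at the end are *remnants*. No remnant is large, and no two remnants are adjacent.

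**Blocks.** The blocks are the centers, the groups and the remnants. Each is connected, has price at most $2/N$, and has at most $2\kappa$ hubs. The centers and groups form a vertex cover of $Q$, so it remains to count the groups.

By property 1, at most $CN$ groups have price at least $1/N$. Let $g$ be the number of other groups, and let $p$ be the number of centers. Each of these $g$ groups is adjacent to $2\kappa$ distinct centers. Contracting these groups and the centers gives a minor of $G$ with $g+p$ vertices and at least $2\kappa g$ edges. By (F1),
$$2\kappa g\le\kappa(g+p),$$
so $g\le p\le CN$. ∎
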